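# On the Worst-Case Loss of Relaxation Methods for the Discrete MAC

Claude

*Autonomous unpublished manuscript*

***Abstract*—A boundary point of the capacity region of the two-user discrete memoryless multiple-access channel (DMAC) is found by maximizing a weighted sum rate over joint input probability matrices of rank one. Calvo, Palomar, Fonollosa, and Vidal proposed to drop the rank constraint and then recover independent inputs by marginalization or randomization. Nothing is lost if the relaxed solution has rank one. We ask what is guaranteed when it has rank $r$.**

**For positive weights that sum to one, we prove that marginalization always keeps a fraction $\theta_{\max}/r$ of the relaxed value, where $\theta_{\max}$ is the larger weight. It keeps $1/r$ if the solution is regular, which holds in particular when its sum-rate bound is smaller than the sum of its two individual bounds. The fraction $1/r$ is best possible for every $r$, and $\theta_{\max}/r$ is asymptotically best possible as $r\to\infty$. Both follow from an inequality whose single-user form is $I(Q)\ge C/(1+\chi^2(P\|Q))$, where $P$ achieves the capacity $C$ and $Q$ is any input distribution. Randomization with a suitable mixture has instead an additive guarantee. Its expected loss is at most $\theta_{\max}$ times Wyner's common information of the relaxed solution, a bound that is sharp for equal weights. We show that this common information is less than $4r$ nats on all finite alphabets.**

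***Index Terms*—Multiple-access channel (MAC), convex relaxation, approximation ratio, input mismatch, common information.**

## I. Introduction

The capacity of a single-user discrete channel is the maximum of a concave function on a simplex. The capacity region of the DMAC also has a single-letter description [1], [2], but its inputs must be independent, and this destroys convexity. Evaluating the region to inverse-polynomial accuracy is NP-hard [3].

Calvo *et al.* [4] expressed independence as a rank-one constraint on the joint input matrix. Removing the constraint gives a convex problem and an outer bound. To obtain an inner bound, they either take the product of the marginals of the relaxed solution (marginalization), or sample product distributions whose mean approximates that solution (randomization). They gave conditions under which marginalization is exact and reported small gaps in numerical examples. Seshadri *et al.* [5] later showed that the relaxed sum capacity can be far above the true one. These works give no worst-case guarantee for either method.

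The closest results on the cost of using a suboptimal input concern a single user. The uniform input achieves about 94% of the capacity of every binary-input channel, and there are bounds for larger alphabets [6], [7]. For general inputs $P$ and $Q$, concavity gives $I(Q)\ge I(P)\min_x Q(x)/P(x)$. When $Q$ is the product of the marginals of $P$, this factor can be arbitrarily small already at rank two.

In this work, we ask how much each method can lose when the relaxed solution has rank $r$. The answers are as follows.

- Marginalization loses at most a factor $r$ for regular solutions, defined in Section II, and at most a factor $r/\theta_{\max}\le 2r$ in general. The first factor is sharp for every $r$, and the second is sharp as $r\to\infty$. Both remain sharp when the loss is measured against the true capacity region.
- The guarantees follow from a mismatch inequality in which the largest likelihood ratio in the concavity bound is replaced by its mean, $1+\chi^2(P\|Q)$. It holds whenever $P$ is optimal, and it appears to be new even for one user.
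- Randomization with a suitable mixture loses less than $4r\theta_{\max}$ nats in expectation, however large the alphabets and the capacity are. The relevant quantity is Wyner's common information [8].

Section II states the relaxed problem, and Section III derives the mismatch inequality. Sections IV and V analyze marginalization and randomization, respectively. Section VI concludes the paper. The longer proofs are in the appendices.

## II. The Relaxed Problem

### A. Formulation

All channel alphabets are finite, logarithms are natural, and $h$ is the binary entropy function. We write $W_x$ for the output distribution under the input $x=(x_1,x_2)$. For a joint input distribution $P$, viewed as a matrix, let

$$f_1(P)=I(X_1;Y|X_2),\quad f_2(P)=I(X_2;Y|X_1),\quad f_{12}(P)=I(X_1X_2;Y).$$

These functions are continuous and concave [4, Prop. 1]. They satisfy $f_1,f_2\le f_{12}$. For product distributions they also satisfy $f_{12}\le f_1+f_2$.

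Fix positive weights with $\theta_1+\theta_2=1$, and label the users so that $\theta_1\le\theta_2=\theta_{\max}$. Let $\Phi(P)$ be the maximum of $\theta_1R_1+\theta_2R_2$ subject to $0\le R_k\le f_k(P)$ and $R_1+R_2\le f_{12}(P)$. Define

$$F_\lambda=\lambda f_{12}+(\theta_1-\lambda)f_1+(\theta_2-\lambda)f_2,\qquad G=F_{\theta_1}=\theta_1f_{12}+(\theta_2-\theta_1)f_2. \tag{1}$$

The best rates are $R_2=f_2$ and $R_1=\min\{f_1,f_{12}-f_2\}$, so

$$\Phi=\min\{F_0,G\}=\min_{0\le\lambda\le\theta_1}F_\lambda . \tag{2}$$

In particular, $\Phi=G$ on product distributions. The weighted sum capacity and the relaxed value of [4] are

$$C_\theta=\max_{\operatorname{rank}Q=1}\Phi(Q),\qquad V_\theta=\max_P\Phi(P)\ \ge\ C_\theta .$$

A *relaxed solution* is a maximizer of $\Phi$ over all joint distributions. We call it *regular* if it also maximizes $G$, that is, if it satisfies the optimality condition [4, eq. (43)]. Every relaxed solution with $f_{12}<f_1+f_2$ is regular, because $\Phi=G$ in a neighborhood of it and $G$ is concave.

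### B. Optimality Conditions

Each function in (1) has the form

$$F(P)=\sum_j\lambda_j\,I(X;Y|T_j),\qquad T_j=t_j(X),\quad \lambda_j\ge0, \tag{3}$$

where the $t_j$ are fixed functions of the input. On the support of $P$, put

$$g_P(x)=\sum_j\lambda_j\,D\big(W_x\,\|\,P_{Y|T_j=t_j(x)}\big),\qquad\text{so that}\quad F(P)=\sum_xP(x)g_P(x). \tag{4}$$

We need the following form of the standard optimality conditions.

*Lemma 1:* Every relaxed solution maximizes $F_\lambda$ for some $\lambda\in[0,\theta_1]$. If $P$ maximizes a function $F$ of the form (3), then $g_P(x)=F(P)$ whenever $P(x)>0$.

*Proof:* The function $F_\lambda(P)$ is concave in $P$ and affine in $\lambda$. By (2) and the minimax theorem, $\max F_\lambda=V_\theta$ for some $\lambda$. A relaxed solution attains this maximum, since $F_\lambda\ge\Phi$.

Among distributions with the same support as $P$, the derivative of $F$ in a zero-sum direction $\delta$ is $\sum_x\delta(x)g_P(x)$. At a maximizer, $g_P$ is therefore constant on the support. The constant is $F(P)$ by (4). ■

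## III. The Cost of a Mismatched Input

It is well known that the output distribution $P_Y$ minimizes $\mathbb E\,D(W_X\|R)$ over $R$. The next lemma strengthens this fact.

*Lemma 2:* Let $X\sim P$ be the input of a discrete channel. Let $R$ be an output distribution such that $D(W_x\|R)$ is finite on the support of $P$. Then

$$\mathbb E\sqrt{D(W_X\|P_Y)\,D(W_X\|R)}\ \ge\ I(X;Y). \tag{5}$$

*Proof:* See Appendix A. ■

Recall that $1+\chi^2(P\|Q)=\sum_x P(x)^2/Q(x)$, where the sum is over the support of $P$.

*Proposition 1:* If $P$ maximizes a function $F$ of the form (3) over all input distributions, then every input distribution $Q$ satisfies

$$F(Q)\ \ge\ \frac{F(P)}{1+\chi^2(P\|Q)} . \tag{6}$$

*Proof:* We may assume that $F(P)>0$ and that $Q$ is positive on the support of $P$. For each $j$ and each value $t$ of $T_j$, apply Lemma 2 to $P(\cdot\,|T_j=t)$ with $R=Q_{Y|T_j=t}$. Average over $t$, sum over $j$ with weights $\lambda_j$, and apply the Cauchy–Schwarz inequality to the sum over $j$. This gives

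$$F(P)\le\sum_xP(x)\sqrt{g_P(x)\,g_Q(x)} .$$

By Lemma 1, $g_P=F(P)$ on the support of $P$. A second application of Cauchy–Schwarz yields

$$F(P)\le\Big(\sum_xP(x)\sqrt{g_Q(x)}\Big)^2\le\sum_x\frac{P(x)^2}{Q(x)}\ \sum_xQ(x)g_Q(x).$$

The last sum is $F(Q)$. ■

*Corollary 1:* If $P$ achieves the capacity $C$ of a discrete memoryless channel, then every input $Q$ achieves a mutual information of at least $C/(1+\chi^2(P\|Q))$.

*Remark 1:* Corollary 1 is sharp at every finite value of $\chi^2$. On a binary symmetric channel whose crossover probability tends to $1/2$, the input $(q,1-q)$ achieves a fraction of capacity that tends to $4q(1-q)$. This is exactly $1/(1+\chi^2(P\|Q))$ for uniform $P$.

## IV. Performance Analysis of Marginalization

### A. Guarantees

Let $P$ have marginals $p_1$ and $p_2$, and define

$$\kappa(P)=1+\chi^2(P\|p_1p_2^T)=\sum_{x_1,x_2}\frac{P(x_1,x_2)^2}{p_1(x_1)p_2(x_2)} .$$

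*Theorem 1:* For every two-user DMAC and every relaxed solution $P$ of rank $r$,

$$\Phi(p_1p_2^T)\ \ge\ \frac{\theta_{\max}V_\theta}{\kappa(P)}\ \ge\ \frac{\theta_{\max}V_\theta}{r}. \tag{7}$$

If $P$ is regular, then

$$\Phi(p_1p_2^T)\ \ge\ \frac{V_\theta}{\kappa(P)}\ \ge\ \frac{V_\theta}{r}. \tag{8}$$

*Proof:* Delete the letters of probability zero. The matrix with entries $P(x_1,x_2)/\sqrt{p_1(x_1)p_2(x_2)}$ has rank $r$. It represents conditional expectation between two $L^2$ spaces, so its singular values are at most one. The sum of their squares is $\kappa(P)$, and hence $\kappa(P)\le r$.

Put $Q=p_1p_2^T$. If $P$ is regular, Proposition 1 gives $\Phi(Q)=G(Q)\ge G(P)/\kappa(P)\ge V_\theta/\kappa(P)$.

In general, Lemma 1 and Proposition 1 give $F_\lambda(Q)\ge V_\theta/\kappa(P)$ for some $\lambda\in[0,\theta_1]$. At the product distribution $Q$,

$$F_\lambda\le F_0\le G+\theta_1f_2\le\Big(1+\frac{\theta_1}{\theta_2}\Big)G=\frac{\Phi}{\theta_2}.$$

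The three inequalities use $f_{12}\le f_1+f_2$, $f_1\le f_{12}$, and $\theta_2f_2\le G$, respectively. This proves (7). ■

*Example – The binary adder MAC:* When both inputs are binary and nonconstant under $P$, we have $\kappa(P)=1+\rho^2$, where $\rho$ is their correlation coefficient. For a regular solution, the relative gap between the inner and outer bounds is thus at most $\rho^2$, for any output alphabet. For $Y=X_1+X_2$ and equal weights,

$$P=\frac16\begin{bmatrix}2&1\\1&2\end{bmatrix}$$

is a regular solution with $\rho=1/3$. Then (8) guarantees a sum rate of $0.9\log_2 3\approx1.43$ bits. Marginalization attains $1.5$ bits.

### B. Sharpness

Theorem 1 compares marginalization with the outer bound. Its constants do not improve when the comparison is with the true capacity.

*Theorem 2:* Fix positive weights, $r\ge2$, and $\delta>0$. There is a DMAC with $|\mathcal X_1|=r$ whose relaxed solution is unique, regular, and of rank $r$, and for which

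$$\Phi(p_1p_2^T)\le(1/r+\delta)\,C_\theta .$$

*Proof:* See Appendix B. ■

The rank cannot exceed the size of either input alphabet. Hence, over channels whose smaller input alphabet has $n$ letters, the worst-case fraction of $C_\theta$ obtained by marginalizing a regular solution is exactly $1/n$. Without regularity, the additional factor in (7) is necessary.

*Theorem 3:* For every sufficiently large $r$, there are a DMAC and a distribution $P$ of rank $r$ such that, for all positive weights, $P$ is a relaxed solution, $V_\theta=C_\theta$, and

$$\Phi(p_1p_2^T)\le\Big(1+O\big((\ln r)^{-1/2}\big)\Big)\frac{\theta_{\max}}{r}\,C_\theta .$$

*Proof:* See Appendix C. ■

*Remark 2:* These theorems concern the inputs computed for a given pair of weights. Time sharing between the two single-user capacity points always achieves half of the outer bound, so for $r>2$ it can be better than marginalization. Adding these two points and taking the convex hull over all weights therefore guarantees half of the capacity region. Appendix B shows that no larger fraction can be guaranteed, even when the relaxed solution is unique and of rank two for all positive weights.

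### C. Extension to $K$ Users

For $K$ users with weights $0=\theta_0\le\theta_1\le\dots\le\theta_K$, let

$$G=\sum_{k=1}^K(\theta_k-\theta_{k-1})\,I(X_k\cdots X_K;Y|X_1\cdots X_{k-1}).$$

On a product distribution, this is the weighted sum rate of successive decoding in the order $1,\dots,K$. It has the form (3). If $P$ maximizes $G$, then by Proposition 1 any independent inputs $q_1,\dots,q_K$ achieve at least $G(P)$ divided by

$$\sum_x\frac{P(x)^2}{q_1(x_1)\cdots q_K(x_K)} . \tag{9}$$

Each term of (9) is jointly log-convex, so the product distribution with the best guarantee is found by a convex program. For $K\ge3$, the value of (9) at the marginals is not bounded in terms of the rank. If all inputs equal one Bernoulli($p$) variable, that value is $p^{2-K}+(1-p)^{2-K}$.

## V. Performance Analysis of Randomization

We consider randomization in which the mean is matched exactly. A *decomposition* of $P$ consists of a discrete random variable $U$ and product distributions $Q_u$ with $\mathbb E\,Q_U=P$. It defines a joint law under which $X_1$ and $X_2$ are independent given $U$. Wyner's common information $J(P)$ is the minimum of $I(U;X_1X_2)$ over decompositions, and it is attained by a finite-valued $U$ [8].

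*Theorem 4:*

1. For every two-user DMAC, every relaxed solution $P$ has a decomposition with
$$\mathbb E\,\Phi(Q_U)\ge V_\theta-\theta_{\max}J(P). \tag{10}$$
2. Let the weights be equal, and let $P_0$ be any probability matrix with positive entries. Form $P$ by appending to each input an independent uniform symbol from a sufficiently large alphabet. Then $P$ has the same rank and common information as $P_0$. It is a relaxed solution of a DMAC on which every decomposition of $P$ satisfies $\mathbb E\,\Phi(Q_U)\le V_\theta-J(P)/2$.

*Proof:* See Appendix D. ■

Common information is at most the logarithm of the nonnegative rank [9]. This gives no bound in terms of $r$, because the nonnegative rank is unbounded already among matrices of rank three [10]. Such a bound nevertheless exists.

*Proposition 2:* Every finite probability matrix $P$ of rank $r$ has a decomposition with $H(U)<4r$. In particular, $J(P)<4r$.

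*Proof:* See Appendix E. ■

The expected loss in (10) is thus less than $4r\theta_{\max}$ nats. At any fixed rank, this form of randomization keeps a fraction of the capacity that tends to one as the capacity grows. On the channels of Theorem 2, the fraction kept by marginalization tends to $1/r$. We do not claim that the required decomposition can be found efficiently.

## VI. Conclusions

The rank of the relaxed solution controls the loss of both methods of [4]. In the worst case, marginalization keeps exactly $1/r$ of the weighted sum capacity for regular solutions, and $(\theta_{\max}+o(1))/r$ in general as $r\to\infty$. Randomization with a suitable exact mixture has an additive expected loss governed by Wyner's common information, which is less than $4r$ nats. We do not know whether the largest common information at rank $r$ grows linearly in $r$.

## Appendix A: Proof of Lemma 2

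We write both divergences as squared norms in one Hilbert space. The kernel used below comes from the classical integral representation of the second divided differences of the matrix convex function $w\ln w$; see Kraus [11] and [12, Ch. V].

For $a,s>0$ and $w\ge0$,

$$\frac{s(w-a)^2}{(s+a)^2(s+w)}=\frac{w}{s+a}-\frac{w}{s+w}-\frac{a(w-a)}{(s+a)^2}.$$

The integral over $s\in(0,\infty)$ is $w\ln(w/a)-w+a$. If $a=w=0$, the left side vanishes. Define

$$\xi_{x,R}(y,s)=\sqrt{\frac{s}{s+W_x(y)}}\ \frac{W_x(y)-R(y)}{s+R(y)} .$$

Summing the integrals over $y$ gives $\|\xi_{x,R}\|^2=D(W_x\|R)$ in $L^2(\mathcal Y\times(0,\infty))$.

Next, for $a,b,w\ge0$ and $s>0$,

$$\frac{(w-a)(w-b)}{(s+a)(s+b)(s+w)}=\frac1{s+w}-\frac1{s+a}+\frac{w-a}{(s+a)(s+b)}. \tag{11}$$

Take $w=W_X(y)$, $a=P_Y(y)$, and $b=R(y)$. The last term of (11) has mean zero, because $\mathbb E\,W_X(y)=P_Y(y)$. The mean of (11) is therefore independent of $b$, and we may replace $b$ by $a$. Multiplying by $s$, integrating, and summing over $y$, we obtain

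$$\mathbb E\,\langle\xi_{X,P_Y},\xi_{X,R}\rangle=\mathbb E\,\|\xi_{X,P_Y}\|^2=I(X;Y).$$

Bounding each inner product by the product of the norms proves (5). □

## Appendix B: Proof of Theorem 2 and Remark 2

Let $N_2=N\ge2$ and $N_1\in\{1,N\}$. Put

$$L_k=\ln N_k,\quad \Lambda=\theta_1L_1+\theta_2L_2,\quad M=N_1N_2,\quad \epsilon=\frac1{r(M+1)} .$$

The inputs are $X_1=(A,Z_1)$ and $X_2=(B,Z_2)$, with $A,B\in\{1,\dots,r\}$ and $Z_k\in\{1,\dots,N_k\}$. The channel has two modes, and the receiver is told which one occurred. With probability $\epsilon$, it outputs $(X_1,X_2)$. Otherwise, it outputs $(Z_1,Z_2)$ if $A=B$ and an erasure if $A\ne B$.

The first mode contributes $\epsilon H(X_1X_2)$ to $f_{12}$, so $G$ is strictly concave. Its unique maximizer is invariant under simultaneous permutations of the values of $A$ and $B$, and under permutations of the values of each $Z_k$. It therefore has the form $P_a$, where $P_a$ spreads mass $a$ uniformly over $\{A=B\}$ and mass $1-a$ uniformly over $\{A\ne B\}$.

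Let $u(a)=h(a)+\epsilon(1-a)\ln(r-1)$ and $v(a)=\epsilon+(1-\epsilon)a$. Direct evaluation gives

$$f_k(P_a)=u(a)+v(a)L_k,\qquad f_{12}(P_a)=\epsilon\ln r+u(a)+v(a)(L_1+L_2). \tag{12}$$

Thus $G(P_a)=\theta_2u(a)+\Lambda v(a)+\theta_1\epsilon\ln r$, and the maximizing $a$ satisfies

$$\ln\frac a{1-a}=(1-\epsilon)\frac{\Lambda}{\theta_2}-\epsilon\ln(r-1).$$

We have $\ln2\le\Lambda/\theta_2\le\ln M$, $\epsilon\le1/6$, and $\epsilon\ln r\le1/(3e)$. The right side therefore lies in $(0,\ln M]$, so $1/2<a\le M/(M+1)$. By (12),

$$f_1+f_2-f_{12}\ \ge\ h(a)-\epsilon\ln r\ \ge\ \frac1{M+1}-\frac{\ln r}{r(M+1)}\ >\ 0 .$$

Hence $\Phi(P_a)=G(P_a)$. Since $\Phi\le G$ everywhere, $P_a$ is the unique relaxed solution, and it is regular. Its rank is $r$ because $a\ne1/r$.

The marginals of $P_a$ are uniform, so their product is $P_{1/r}$. From (12),

$$f_k(P_{1/r})\le L_k/r+\ln r+1, \tag{13}$$

and thus $\Phi(P_{1/r})\le\Lambda/r+\ln r+1$. On the other hand, fixing $A=B=1$ achieves the rate pair $(L_1,L_2)$, so $C_\theta\ge\Lambda\ge\frac12\ln N$. Taking $N_1=1$ and $N$ large proves Theorem 2.

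For Remark 2, take $r=2$ and $N_1=N$. The channel is then symmetric in the users, so the argument covers all positive weights. By (13), every rate pair produced by marginalization has $R_1+R_2\le\ln N+4$. The single-user capacity points satisfy the same bound, since $|\mathcal X_k|=2N$. The capacity region, however, contains $(\ln N,\ln N)$. □

## Appendix C: Proof of Theorem 3

Let $m=\lceil r/\sqrt{\ln r}\,\rceil$ and $\beta=\ln16/\ln m$, with $r$ large enough that $16<m<r$. The inputs are $X_1=(A,Z_1)$ and $X_2=(B,Z_2)$, with $A,B\in\{0,1,\dots,r\}$ and $Z_k\in\mathbb Z_{16}$. The output alphabet is the disjoint union of $\mathbb Z_{16}$, $\mathbb Z_{16}^2$, a set of labels $\{1,\dots,m\}$, and an erasure. The transitions are as follows.

- If $A=B=0$, the output is $(Z_1,Z_2)$ with probability $1/4$.
- If $A=B\ge1$, the output is $Z_1+Z_2$ with probability $1/4$. If moreover $A\le m$, it is the label $A$ with a further probability $1/4$.
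- If $A\ne B$ and $A,B\ge1$, the output is a uniform element of $\mathbb Z_{16}$ with probability $1/4$.
- For every input pair, all remaining probability goes to the erasure.

*The capacity region.* Fix $x_2=(b,z_2)$, and let $R$ be the output distribution when $A=b$ and $Z_1$ is uniform. Every letter of user 1 with $A=b$ has $D(W_x\|R)=\ln2$. Every other letter has $W_x\le2R$, because $R$ gives the erasure probability at least $1/2$. Hence $f_1\le\ln2$ for every joint input, and by symmetry $f_2\le\ln2$. Fixing $A=B=0$ and using independent uniform $Z_k$ achieves $(\ln2,\ln2)$. Thus $V_\theta=C_\theta=\ln2$.

*A relaxed solution.* Let $p$ spread mass $\beta$ uniformly over $\{1,\dots,m\}$ and mass $1-\beta$ uniformly over $\{m+1,\dots,r\}$. Under $P$, let $A=B\sim p$, and let $Z_1,Z_2$ be uniform and independent of each other and of $A$. Then $P$ has rank $r$ and $f_1(P)=f_2(P)=\ln2$. Conditioning on whether the output is a label gives

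$$I(A;Y)\ge\frac\beta4\ln m=\ln2 .$$

Also $I(Z_1Z_2;Y|A)=\ln2$. So $f_{12}(P)\ge2\ln2$, and $P$ is a relaxed solution for all weights.

*Marginalization.* Under $Q=p_1p_2^T$, the indices $A$ and $B$ are independent with law $p$. Let $W_{\rm off}$ be the output distribution for distinct nonzero indices. With $\tau=r^{-2}$, let $R$ now be the mixture of $W_{\rm off}$, with weight $1-\tau$, and the uniform distribution on the labels, with weight $\tau$. On the support of $Q$,

$$D(W_x\|R)\le-\ln(1-\tau)+\mathbf 1\{A=B\}\ln2+\mathbf 1\{A=B\le m\}\ln r .$$

Here the label contributes $\frac14\ln(m/(4\tau))\le\ln r$. Since $f_{12}(Q)\le\mathbb E_Q\,D(W_X\|R)$,

$$f_{12}(Q)\le\frac2{r^2}+\frac{\ln2}{r-m}+\frac{\beta^2}{m}\ln(2r)=\Big(1+O\big((\ln r)^{-1/2}\big)\Big)\frac{\ln2}{r}.$$

The theorem follows from $\Phi(Q)\le\theta_2f_{12}(Q)$. □

## Appendix D: Proof of Theorem 4

Write $X=(X_1,X_2)$. For any decomposition, $U-X-Y$ is a Markov chain. The chain rule and data processing give

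$$f_{12}(P)\le I(U;X)+\mathbb E f_{12}(Q_U),\qquad f_2(P)\le I(U;X)+\mathbb E f_2(Q_U).$$

Hence $V_\theta\le G(P)\le\theta_2I(U;X)+\mathbb E\,\Phi(Q_U)$. A decomposition that attains $J(P)$ proves the first claim.

For the second claim, let $X_1=(A,Z_1)$ and $X_2=(B,Z_2)$, with $Z_k\in\mathbb Z_N$. Under $P$, we have $(A,B)\sim P_0$, and $Z_1,Z_2$ are uniform and independent of each other and of $(A,B)$. The rank is unchanged. Also $J(P)=J(P_0)$, since decompositions of $P_0$ extend to $P$ with the same mutual information, and those of $P$ project to $P_0$ without increasing it.

Choose $L=\ln N$ larger than both $2H(P_0)$ and $-\ln\min P_0$. The channel always outputs $(A,B)$. With probability

$$\alpha(A,B)=1+L^{-1}\ln P_0(A,B),$$

it also outputs $Z_1+Z_2$. Every joint input $Q$ satisfies

$$f_{12}(Q)\le H(Q_{AB})+L\,\mathbb E_Q\,\alpha=L-D(Q_{AB}\|P_0). \tag{14}$$

At $P$ we have $f_{12}=L$ and $f_1,f_2\ge L-H(P_0)>L/2$. For equal weights, $P$ is therefore a relaxed solution, and $V_\theta=L/2$.

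Average (14) over any decomposition of $P$. This gives

$$V_\theta-\mathbb E\,\Phi(Q_U)\ge\tfrac12I(U;AB)\ge\tfrac12J(P_0),$$

where the last step holds because $A$ and $B$ are independent given $U$. □

## Appendix E: Proof of Proposition 2

We remove product components in successive rounds, in the spirit of the dyadic decomposition of Li and El Gamal [13]. Each round uses Stein's averaging argument [14] and a standard packing bound.

*One round.* Let $\{\pi_x\}$ be a finite family of probability vectors whose affine hull has dimension $d$. We claim that its indices can be split into at most $18^d$ classes, each with a probability vector $q$ such that $\pi_x\ge\frac34q$ entrywise throughout the class. This is trivial for $d=0$.

For $d\ge1$, let $\mathcal B$ be the convex hull of the family, and measure volumes in dimension $d$. By Fubini's theorem,

$$\int_{\mathcal B}\operatorname{vol}\big(\mathcal B\cap(2z-\mathcal B)\big)\,dz=2^{-d}\operatorname{vol}(\mathcal B)^2 .$$

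So for some $z\in\mathcal B$, the symmetric convex set $\mathcal S=(\mathcal B-z)\cap(z-\mathcal B)$ has volume at least $2^{-d}\operatorname{vol}(\mathcal B)$. Every $v\in\mathcal S$ satisfies $v\ge-z$ entrywise.

Choose a maximal subfamily $\{\pi_c\}$ in which no difference of distinct members lies in $\mathcal S/4$. The sets $\pi_c+\mathcal S/8$ are disjoint and lie in $\mathcal B+(\mathcal B-z)/8$, which is a translate of $\frac98\mathcal B$. Comparing volumes shows that there are at most $18^d$ of them.

By maximality, each $\pi_x$ lies in some $\pi_c+\mathcal S/4$. Assign $x$ to one such $c$. Then $\pi_x\ge(\pi_c-z/4)^+$, and the right side has total mass at least $3/4$. Its normalization is the required vector $q$.

*Iteration.* Start with $\pi_x=P(\cdot\,|X_1=x)$ for the letters $x$ of positive probability. Their affine hull has dimension $r-1$. Given $X_1=x$, record the class of $x$. With probability $3/4$, stop and draw $X_2$ from the vector $q$ of that class. Otherwise, repeat the procedure on the family $\{4\pi_{x'}-3q\}$, where $x'$ ranges over the class. These are again probability vectors with an affine hull of dimension at most $r-1$.

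Since $\pi_x=\frac34q+\frac14(4\pi_x-3q)$ and the procedure stops almost surely, the resulting pair has law $P$. Let $T$ be the number of rounds, and let $U$ consist of $T$ and the recorded classes. The variable $U$ determines the distribution from which $X_2$ is drawn, so $X_1$ and $X_2$ are independent given $U$. Finally, $T$ is geometric with mean $4/3$, and

$$H(U)\le H(T)+\mathbb E[T]\,(r-1)\ln18=\tfrac43\big(h(1/4)+(r-1)\ln18\big)<4r .$$

□
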